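# The Midpoint of Two Binomial Bayes Estimates and the Runge Region

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zen and DasGupta asked whether the midpoint of the interval of Bayes estimates of a Binomial parameter is itself a Bayes estimate. For many families of priors, the ends of this interval come from two priors that do not depend on the data. We ask which property of these two priors decides the answer, and find that it is the position of their complex zeros.

Let each prior be a Beta density times an entire function. If both functions are polynomials with real zeros, or limits of such, the midpoint is Bayes for every sample size. If neither vanishes in the closed Runge region of equispaced interpolation, the midpoint is Bayes for all large sample sizes, and the prior tends to the geometric mean of the two priors. If one vanishes inside the region and they share no zero, the midpoint is inadmissible for all large sample sizes. This can happen for symmetric log-concave priors, although the possible improvement is exponentially small.

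## 1. Introduction

**1.1. The Question.** Let $X\sim\mathrm{Bin}(n,\theta)$, let the loss be squared error, and let $\delta_\pi$ be the Bayes estimate for the prior $\pi$. If $\pi$ is only known to lie in a family $\Gamma$, the largest posterior regret is minimized by the midpoint $\delta_M(X)$ of the range of $\delta_\pi(X)$. Zen and DasGupta (1993) asked whether $\delta_M$ is Bayes for a single prior, which may depend on $n$ but not on $X$.

They proved this for all $n$ in two cases: an interval of symmetric Beta priors, and the family of all symmetric unimodal priors. In both, the ends of the range come from two fixed priors, and both ends are linear in $X$. Their proofs use the linearity. We ask what happens when the two fixed priors are kept and the linearity is given up.

**1.2. Families with Two Extreme Priors.** Call $\pi_1,\pi_2\in\Gamma$ *extreme* if $\delta_\pi(x)$ lies between $\delta_{\pi_1}(x)$ and $\delta_{\pi_2}(x)$ for all $\pi\in\Gamma$, $n$ and $x$. Then

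$$\delta_M=\tfrac12(\delta_{\pi_1}+\delta_{\pi_2}).\tag{1.1}$$

One such family is the set of mixtures of the opinions $\pi_1,\pi_2$ of two experts. Another is the likelihood ratio band

$$\Gamma_B=\{\pi:\ \pi/\pi_1\text{ and }\pi_2/\pi\text{ are nondecreasing}\},$$

of the kind introduced by Arias-Nicolás, Ruggeri and Suárez-Llorens (2016). From now on $\delta_M$ means (1.1).

**1.3. The Priors and the Runge Region.** Unless stated otherwise,

$$\pi_i(\theta)\propto\theta^{a_i-1}(1-\theta)^{b_i-1}p_i(\theta),\qquad i=1,2,\tag{1.2}$$

where $a_i,b_i>0$ and $p_i$ is entire and positive on $[0,1]$. This covers truncated normal priors and all finite mixtures of Beta priors with integer parameters. Put

$$V(z)=1+\int_0^1\log|z-u|\,du=\frac12\int_0^1\log\left|1-\frac{4z(1-z)}{1-v^2}\right|dv,\qquad \mathcal R=\{z\in\mathbb C:V(z)<0\}.\tag{1.3}$$

Runge (1901) showed that the region $\mathcal R$ governs the convergence of polynomial interpolation at equally spaced points of $[0,1]$; see Trefethen (2013).

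The function $V$ is strictly increasing in $|\mathrm{Re}\,z-\frac12|$ and in $|\mathrm{Im}\,z|$. The boundary of $\mathcal R$ passes through $0$, $1$ and $(1\pm iy_*)/2$, where $y_*=0.5255\ldots$ solves $\frac12\log(1+y^2)+y\arctan(1/y)=\log2$. By (1.3) and the triangle inequality, $\mathcal R$ contains the disc $|2z-1|<y_*$.

**1.4. Discussion of Earlier Work.** For fixed $n$, admissible estimates were characterized by Johnson (1971), Kozek (1982) and Skibinsky and Rukhin (1989). Using these criteria, Zen and DasGupta proved that the nonlinear midpoints of two further families are Bayes for $n\le4$. They also showed that the family of all symmetric priors gives an inadmissible midpoint for $n\ge3$, and attributed this to its unreasonable members.

Ríos Insua, Ruggeri and Vidakovic (1995) and Jafari Jozani and Jafari Tabrizi (2013) showed that for convex families the posterior regret minimax action is Bayes for a prior in the family. That prior may depend on $X$. The latter paper also gives a sufficient condition for it not to, and works with conjugate families.

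The underlying moment problem is that of extending a finite exchangeable sequence to an infinite one. Liggett, Steif and Tóth (2007) studied it for mean field spin models. We know of no earlier criterion for (1.1) with nonconjugate priors that applies to all large $n$, and of no earlier link between admissibility and the Runge region.

**1.5. Summary of Results.** Theorem 2.2.1 shows that real zeros make $\delta_M$ Bayes for every $n$. It contains both positive cases of Section 1.1, apart from their formulas for the prior.

Theorems 2.4.1 and 2.5.1 give the following alternative. Suppose $p_1$ and $p_2$ have no common zero and no zero on $\partial\mathcal R$.

*If neither has a zero in $\mathcal R$, then $\delta_M$ is Bayes and admissible for all large $n$. Otherwise it is neither Bayes nor admissible for all large $n$.*

In the first case we identify the prior asymptotically and show that it belongs to $\Gamma_B$ when the band is strictly ordered. Section 2.6 shows that ordinary priors fall on both sides. Section 3 shows that the cost of the inadmissibility is exponentially small.

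## 2. Main Results

**2.1. Bayes Estimates and Moments.** Write $N=n+1$ and $(u)_k=u(u+1)\cdots(u+k-1)$. Let $\|\cdot\|$ be the maximum norm on $[0,1]$, and let $f[j,\dots,k]$ denote a divided difference. The letters $C,c$ denote positive constants independent of $n$. The first lemma is standard.

**Lemma 2.1.1.** Let $\delta$ take values in $(0,1)$. It is Bayes for $\pi$ if and only if the numbers $m_x=\int\theta^x(1-\theta)^{N-x}d\pi$ satisfy

$$(1-\delta(x))\,m_{x+1}=\delta(x)\,m_x,\qquad 0\le x\le n.\tag{2.1}$$

It is admissible if and only if it is Bayes. If it is a limit of Bayes estimates, it is Bayes.

**Proof:** Equation (2.1) says that $\delta(x)$ is the posterior mean whenever $x$ has positive marginal probability. The $m_x$ are not all zero, so (2.1) makes them all positive. The Bayes estimate is then unique, hence admissible. The converse is Wald's (1950) complete class theorem for a compact parameter space. Finally, (2.1) is preserved under weak limits of priors. ∎

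Fix $a,b>0$. Put $s=N+a+b$, and let $E_x$ denote expectation under $Be(x+a,N-x+b)$. Call a nowhere zero complex function $f$ on $\{0,\dots,N\}$ a *profile* of $\delta$ if

$$\frac{f(x+1)}{f(x)}=\frac{\delta(x)}{1-\delta(x)}\cdot\frac{n-x+b}{x+a}.\tag{2.2}$$

Then (2.1) says that $m_x\propto B(x+a,N-x+b)f(x)$. For $\pi\propto\theta^{a-1}(1-\theta)^{b-1}g$, this means $E_xg\propto f(x)$.

Integration by parts gives two identities, familiar from the theory of Bernstein–Durrmeyer operators (see Derriennic (1981)):

$$E_x[\theta(1-\theta)g']=E_x[(s\theta-x-a)g],\tag{2.3}$$

$$\Delta^kE_xg=\frac{E\,g^{(k)}(Y)}{(s)_k},\qquad Y\sim Be(x+a+k,\,N-x+b).\tag{2.4}$$

Here $\Delta$ is the forward difference in $x$.

We also need two estimates. By Markov's inequality, a polynomial $Q$ of degree $k\ge1$ has $|Q|\ge\|Q\|/2$ on an interval of length $1/(4k^2)$. Hence, uniformly for $(a,b)$ in compact subsets of $(0,\infty)^2$,

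$$\|Q\|\le C(k+1)^C\|Q\|_{L^2(Be(a,b))}.\tag{2.5}$$

Next let $\omega(x)=\prod_{j=0}^N(x-j)$. Riemann sums and Stirling's formula give

$$|\omega(nt)|/N!=n^{O(1)}e^{nV(t)}\tag{2.6}$$

uniformly on compact sets disjoint from $[0,1]$.

**2.2. Priors with Real Zeros.** Consider the priors (1.2) in which $p_i$ is a polynomial with only real zeros. Let $\mathcal P$ consist of their weak limits, other than those concentrated on $\{0,1\}$. It contains all Beta priors and all point masses in $(0,1)$. It also contains the truncated normal priors, because $e^{-u^2}=\lim_k(1-u^2/k)^k$.

**Theorem 2.2.1.** If $\pi_1,\pi_2\in\mathcal P$, then $\delta_M$ is Bayes and admissible for every $n$.

The proof places both Bayes estimates in a convex set of Bayes estimates. A real rational function is a *Pick function* if it maps the open upper half plane into itself. Such a function increases between its poles, and its zeros and poles are real, simple and alternating. Conversely, a nonconstant real rational function with such zeros and poles is a Pick function up to sign. Averages of Pick functions are Pick, and $\delta$ is Pick if and only if $\delta/(1-\delta)$ is.

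**Lemma 2.2.2.** If $\delta$ is a rational Pick function mapping the interval $[0,n]$ into $(0,1)$, then $\delta(X)$ is Bayes.

**Proof:** The Pick function $\phi=\delta/(1-\delta)$ is positive and finite on $[0,n]$. Going left from $0$, its zeros and poles alternate beginning with a zero. Going right from $n$, they alternate beginning with a pole. Therefore

$$\phi(x)=\phi_1(x)/\phi_2(n-x),$$

where each $\phi_i$ is a product of a positive constant, factors $(x+\gamma)/(x+\gamma')$ with $0<\gamma<\gamma'$, and at most one factor $x+\gamma$ with $\gamma>0$.

These factors are the ratios of successive moments of $Be(\gamma,\gamma'-\gamma)$ and $\mathrm{Gamma}(\gamma)$ variables. Taking products, we obtain independent positive variables $Y_1,Y_2$ with $\phi_i(x)=EY_i^{x+1}/EY_i^x$. Reweight their joint law by $(Y_1+Y_2)^N$, and let $\pi$ be the resulting law of $Y_1/(Y_1+Y_2)$. Then $m_x\propto EY_1^x\,EY_2^{N-x}$, which gives (2.1). ∎

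For a polynomial $p=\sum c_k\theta^k$ and $\nu\ge1$, put

$$P_\nu(u)=\sum_kc_k\frac{(u)_k}{(\nu)_k},\qquad\phi_\nu(u)=\frac{u\,P_{\nu+1}(u+1)}{(\nu-u)\,P_{\nu+1}(u)}.$$

For $0<u<\nu$ and $\theta\sim Be(u,\nu-u)$, we have $P_\nu(u)=Ep$ and $\phi_\nu(u)=E[\theta p]/E[(1-\theta)p]$.

**Lemma 2.2.3.** Let $p$ be positive on $[0,1]$ and have only real zeros. For every $\nu\ge1$, the zeros of $P_\nu$ are real, simple, outside $[0,\nu]$ and more than one unit apart. Moreover, $\phi_\nu$ is a Pick function.

**Proof:** Suppose the assertion about zeros holds for $P_{\nu+1}$, whose zeros are $w_1,\dots,w_d$. The intervals $[w_j-1,w_j]$ and $[0,\nu]$ are then disjoint. Each has a zero of $\phi_\nu$ at its left end and a pole at its right end. As $\phi_\nu>0$ on $(0,\nu)$, it is a Pick function.

We prove the assertion about zeros by induction on $d=\deg p$. The case $d=0$ is trivial. Up to a positive constant, a further linear factor has the form $\lambda\theta+1-\theta$ with $\lambda>0$, $\lambda\ne1$. Multiplying $p$ by it replaces $P_\nu$ by

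$$\nu^{-1}\{\lambda uP_{\nu+1}(u+1)+(\nu-u)P_{\nu+1}(u)\}.$$

This polynomial of degree $d+1$ vanishes where $\phi_\nu=-1/\lambda$. That equation has one solution in each of the $d$ bounded gaps between the intervals above. Since $\phi_\nu(\infty)=-1$, it has one more in the two unbounded gaps together. Any two solutions are separated by one of the intervals, and each interval has length at least one. ∎

**Proof of Theorem 2.2.1:** If $p_i$ is a polynomial with real zeros, then $\delta_{\pi_i}(x)/(1-\delta_{\pi_i}(x))=\phi_\nu(x+a_i)$, with $p=p_i$ and $\nu=n+a_i+b_i$. So $\delta_{\pi_i}$ is a Pick function mapping $[0,n]$ into $(0,1)$. The same is true of $\delta_M$, and Lemma 2.2.2 applies. Weak limits are covered by Lemma 2.1.1. ∎

**Remark:** The construction of $Y_1,Y_2$ is the rational case of a construction of moment sequences by Bertoin and Yor (2001). Lemma 2.2.3 is a Beta analogue of a theorem of Brenti (1989), and the induction resembles that in Lemma 11 of Brändén, Krasikov and Shapiro (2016).

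**2.3. The Midpoint in the Complex Plane.** Let $K$ be $\overline{\mathcal R}$ or $[0,1]$, and assume that $p_1,p_2$ have no common zero in $K$. List the zeros of $p_1p_2$ in $K$, with multiplicity, as $z_1,\dots,z_d$. None of them is real.

Put $\Omega_r=\{t:\mathrm{dist}(t,K)<r\}$. This distance is nondecreasing in $|\mathrm{Re}\,t-\frac12|$ and in $|\mathrm{Im}\,t|$, and $\partial\Omega_r$ is a rectifiable Jordan curve. Fix $\eta>0$ so that $\overline{\Omega}_{3\eta}$ contains no further zero of $p_1p_2$. Write $\bar a=(a_1+a_2)/2$ and $\bar b=(b_1+b_2)/2$.

**Lemma 2.3.1.** The estimate $\delta_M$ has a meromorphic extension with the following properties for large $n$. In $n\overline\Omega_{3\eta}$, the zeros of $\delta_M$ are $-a^*,\alpha_1,\dots,\alpha_d$, and those of $1-\delta_M$ are $n+b^*,\beta_1,\dots,\beta_d$. The numbers $a^*,b^*$ are real, and as $n\to\infty$,

$$a^*\to\bar a,\qquad b^*\to\bar b,\qquad\beta_j-\alpha_j\to\tfrac12,\qquad\alpha_j=nz_j+\sqrt n\,(y_j+o(1)).$$

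The constants $y_j$ belonging to any one zero $z$ are distinct real multiples of $\sqrt{z(z-1)}$.

**Proof:** Fix $i$. For an entire function $q=\sum c_k\theta^k$ define

$$Tq(t)=\sum_kc_k\frac{(nt+a_i)_k}{(n+a_i+b_i)_k},\qquad Sq=\theta(1-\theta)q'+(a_i-(a_i+b_i)\theta)q.$$

The fraction is bounded by $\max(1,|t|)^k$ and tends to $t^k$. So $Tq$ is entire and tends to $q$ locally uniformly. For $0\le t\le1$, $Tq(t)$ is the mean of $q$ under $Be(nt+a_i,n-nt+b_i)$. Integration by parts and analytic continuation give

$$n\,T[\theta q](t)-nt\,Tq(t)=T[Sq](t).\tag{2.7}$$

Hence $\delta_{\pi_i}(nt)=t+T[Sp_i](t)/(n\,Tp_i(t))$, which defines the extension. Thus $\delta_M(nt)=t+h_n(t)/n$, where, locally uniformly off the zeros of $p_1p_2$,

$$h_n(t)\to h(t)=\bar a-(\bar a+\bar b)t+t(1-t)\frac{(p_1p_2)'(t)}{2\,p_1p_2(t)}.\tag{2.8}$$

In particular $n\delta_M(\xi)\to\xi+\bar a$ and $n(1-\delta_M(n+\xi))\to\bar b-\xi$ locally uniformly. Hurwitz's theorem supplies $a^*$ and $b^*$, which are real by conjugate symmetry.

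Now let $p_i=(\theta-z)^\mu q_0$, with $z\in K$, $\mu\ge1$ and $q_0(z)\ne0$. For any entire $q$ put

$$M_k[q](y)=n^{k/2}\,T[(\theta-z)^kq](z+y/\sqrt n).$$

By (2.7),

$$M_{k+1}[q]=yM_k[q]+kM_{k-1}[\theta(1-\theta)q]+n^{-1/2}M_k[Sq].$$

By induction, $M_k[q]\to q(z)H_k$ locally uniformly, where $H_0=1$ and $H_{k+1}=yH_k+kz(1-z)H_{k-1}$. These are rescaled Hermite polynomials. So $H_k'=kH_{k-1}$, and the zeros of $H_k$ are distinct real multiples of $\sqrt{z(z-1)}$.

The $\mu$ zeros of $Tp_i$ near $z$ are therefore simple. They have the form $w_j/n$ with $w_j=nz+\sqrt n(y_j+o(1))$ and $H_\mu(y_j)=0$. Also, at $t=z+y/\sqrt n$,

$$\delta_{\pi_i}(nt)-t=\frac{z(1-z)q_0(z)H_\mu'(y)+o(1)}{\sqrt n\,M_\mu[q_0](y)}.$$

The other prior does not vanish at $z$, so its Bayes estimate tends to $z$ there. Consequently

$$\delta_M(w_j+\xi)\to z+\frac{z(1-z)}{2\xi}$$

locally uniformly in $\xi\ne0$. So $w_j$ is a simple pole of $\delta_M$. Near it, $\delta_M$ equals $0$ at a point $\alpha_j=w_j-(1-z)/2+o(1)$ and equals $1$ at a point $\beta_j=w_j+z/2+o(1)$.

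We have found all the poles in $n\overline\Omega_{3\eta}$, and there are $d$ of them. On $\partial\Omega_{3\eta}$ we have $\delta_M(nt)=t+O(1/n)$. By the argument principle, $\delta_M$ and $1-\delta_M$ each have exactly $d+1$ zeros inside. ∎

Define

$$G_j(x)=\frac{\Gamma(x-\alpha_j)}{\Gamma(x-\beta_j)}\ \text{ if }\mathrm{Re}\,z_j\le\tfrac12,\qquad G_j(x)=\frac{\Gamma(\beta_j+1-x)}{\Gamma(\alpha_j+1-x)}\ \text{ otherwise.}$$

In both cases $G_j(x+1)/G_j(x)=(x-\alpha_j)/(x-\beta_j)$. The poles of $G_j$ lie at unit spacing on a horizontal half line. It points left in the first case and right in the second.

**Lemma 2.3.2.** There are analytic functions $U_n$ on $\Omega_{2\eta}$, bounded uniformly in $n$, such that

$$f_n(x)=e^{U_n(x/n)}\prod_{j=1}^dG_j(x)$$

is a profile of $\delta_M$ for $(a,b)=(a^*,b^*)$ and large $n$. If $d=0$, one can arrange that $f_n(0)>0$ and that $F_n=e^{U_n}$ tends to $\sqrt{p_1p_2}$ locally uniformly on $\Omega_{2\eta}$.

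**Proof:** By Lemma 2.3.1, the function

$$\psi_n(t)=\frac{\delta_M(nt)}{1-\delta_M(nt)}\cdot\frac{n-nt+b^*}{nt+a^*}\prod_j\frac{nt-\beta_j}{nt-\alpha_j}$$

is analytic on $\overline\Omega_{3\eta}$. It is $1+O(1/n)$ on the boundary, hence throughout. So $\chi_n=n\log\psi_n$ is analytic and uniformly bounded. We must solve $U_n(t+1/n)-U_n(t)=\chi_n(t)/n$.

Put $k(t,\zeta)=(\zeta-t)^{-1}-(\zeta-\frac12)^{-1}$. For $\zeta\in\partial\Omega_{3\eta}$ let

$$k_n(t,\zeta)=\begin{cases}\ \ \ n^{-1}\sum_{l\ge1}k(t,\zeta+l/n),&\mathrm{Re}\,\zeta\ge\frac12,\\[2pt]-n^{-1}\sum_{l\ge0}k(t,\zeta-l/n),&\mathrm{Re}\,\zeta<\frac12.\end{cases}$$

The shifted points stay outside $\Omega_{3\eta}$. For $t\in\Omega_{2\eta}$ the terms are therefore $O((1+l/n)^{-2})$, and $k_n$ is uniformly bounded. Telescoping gives

$$k_n(t+1/n,\zeta)-k_n(t,\zeta)=\frac1{n(\zeta-t)}.$$

By Cauchy's formula, $U_n(t)=\frac1{2\pi i}\oint_{\partial\Omega_{3\eta}}\chi_n(\zeta)k_n(t,\zeta)\,d\zeta$ is a uniformly bounded solution.

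If $d=0$, then (2.8) gives

$$\chi_n\to\frac{h-\bar a}{t}+\frac{h+\bar b}{1-t}=\frac{(p_1p_2)'}{2p_1p_2}.$$

Also $U_n'=\chi_n+O(1/n)$ locally uniformly. It remains to add a constant so that $U_n(0)=\frac12\log p_1p_2(0)$. ∎

**2.4. Priors with No Zero in the Runge Region.** Here and in Section 2.5, $K=\overline{\mathcal R}$. Note that $V\ge c$ on $\partial\Omega_\eta$.

**Theorem 2.4.1.** Suppose $p_1p_2$ has no zero in $\overline{\mathcal R}$. For all large $n$, $\delta_M$ is admissible and is Bayes for a prior

$$\pi^*(\theta)\propto\theta^{a^*-1}(1-\theta)^{b^*-1}g_n(\theta),$$

where $g_n$ is a polynomial and $\|g_n-\sqrt{p_1p_2}\|\to0$. Thus $\pi^*$ tends in total variation to the prior proportional to $\sqrt{\pi_1\pi_2}$. If moreover $(\log(\pi_2/\pi_1))'$ has a positive lower bound on $(0,1)$, then $\pi^*\in\Gamma_B$ for all large $n$.

Since $E_x\theta^k=(x+a)_k/(s)_k$, every function $f$ on $\{0,\dots,N\}$ equals $E_xg$ for exactly one polynomial $g$ of degree at most $N$. The coefficient of $\theta^N$ in $g$ is $(s)_Nf[0,\dots,N]$. The next lemma lets us show that this polynomial is positive.

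**Lemma 2.4.2.** Let $(a,b)$ range over a compact subset of $(0,\infty)^2$. Let $F$ be analytic on $\overline\Omega_\eta$ with $|F|\le1$. If $\deg g\le N$ and $E_xg=F(x/n)$ for $0\le x\le N$, then $\|g-F\|\le Cn^{-1/2}$ for large $n$, uniformly in $F$.

**Proof:** By Cauchy's formula it suffices to prove the bound for $F(t)=1/(t-\zeta)$, uniformly in $\zeta\in\partial\Omega_\eta$. Put $A=n\zeta+a$ and

$$Lq=(s\theta-A)q-\theta(1-\theta)q'.$$

By (2.3),

$$E_xLq=(x-n\zeta)E_xq.\tag{2.9}$$

So $E_x(Lg-n)=0$ for all $x$. This says that $Lg-n$, of degree at most $N+1$, is orthogonal under $Be(a,b)$ to all polynomials of degree at most $N$. It is therefore a multiple of the monic orthogonal polynomial $J$ of degree $N+1$. The coefficient of $\theta^N$ in $g$ is $-n(s)_N/\omega(n\zeta)$, so

$$Lg-n=-\frac{n\,(s)_{N+1}}{\omega(n\zeta)}\,J.$$

The polynomial $J$ has the least $L^2$ norm among monic polynomials of its degree. Comparison with the Chebyshev polynomial and (2.5) give $\|J\|\le n^C4^{-N}$. Also $(s)_{N+1}\le n^C4^NN!$. By (2.6),

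$$\|Lg-n\|\le n^Ce^{-nV(\zeta)}\to0.$$

Direct calculation gives $LF=n+O(1)$ on $[0,1]$. By Jackson's theorem there is a polynomial $\tilde F$ of degree at most $N$ with $\|\tilde F-F\|+\|\tilde F'-F'\|=O(1/n)$. Then $q=g-\tilde F$ has $\|Lq\|=O(1)$. It is thus enough to prove

$$\|q\|\le Cn^{-1/2}\|Lq\|\qquad(\deg q\le N).\tag{2.10}$$

Let $|q(\theta_0)|=\|q\|$, and note that $|s\theta_0-A|\ge\eta n-C$. Suppose first that $\sqrt{\theta_0(1-\theta_0)}\le\eta/2$. Bernstein's inequality $\sqrt{\theta(1-\theta)}\,|q'|\le N\|q\|$ gives $|Lq(\theta_0)|\ge(\eta n/2-C)\|q\|$, which implies (2.10).

Otherwise $\theta_0$ is bounded away from $0$ and $1$. Put $W=\theta^A(1-\theta)^{s-A}$, so that

$$(Wq)'=-\frac{W\,Lq}{\theta(1-\theta)},\qquad(\log|W|)'=\frac{\mathrm{Re}\,A-s\theta}{\theta(1-\theta)}.$$

Move from $\theta_0$ a distance $s^{-1/2}$ in the direction away from $\mathrm{Re}\,A/s$. Along this segment $|W|$ decreases, and it ends at no more than $e^{-2}|W(\theta_0)|$. Integrating $(Wq)'$ over the segment gives

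$$\|q\|\le e^{-2}\|q\|+Cs^{-1/2}\|Lq\|.$$

This proves (2.10). ∎

**Proof of Theorem 2.4.1:** Take $F_n$ from Lemma 2.3.2 and $(a,b)=(a^*,b^*)$. Let $g_n$ be the polynomial of degree at most $N$ with $E_xg_n=F_n(x/n)$. It is real because these values are real. By Lemma 2.4.2, $g_n\to\sqrt{p_1p_2}$ uniformly on $[0,1]$. So $g_n>0$ for large $n$, and $\delta_M$ is Bayes for $\pi^*$.

For the last assertion, (2.4) shows that $g_n'$ satisfies the equations of Lemma 2.4.2 with $n-1,a^*+1,b^*+1$ in place of $n,a,b$, for the function

$$t\mapsto s\left\{F_n\Big(\frac{(n-1)t+1}{n}\Big)-F_n\Big(\frac{(n-1)t}{n}\Big)\right\}.$$

This function tends to $(\sqrt{p_1p_2})'$ uniformly on $\overline\Omega_\eta$. So $g_n'$ has the same uniform limit on $[0,1]$, and

$$(\log\pi^*)'-\tfrac12(\log\pi_1\pi_2)'=\frac{a^*-\bar a}{\theta}-\frac{b^*-\bar b}{1-\theta}+o(1)\tag{2.11}$$

uniformly on $(0,1)$.

Put $w=(\log(\pi_2/\pi_1))'$. If $a_1=a_2$, both extended Bayes estimates vanish at $x=-a_1$, so $a^*=\bar a$. If not, the lower bound on $w$ forces $w\ge c/\theta$. The same reasoning applies at $\theta=1$. Hence (2.11) is at most $w/2$ in absolute value for large $n$, which means that $\pi^*\in\Gamma_B$. ∎

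**Remark:** The prior $\sqrt{\pi_1\pi_2}$ is the logarithmic pool of the two opinions; see Genest and Zidek (1986). For the band, the theorem also answers the stronger question of Zen and DasGupta, whether the prior can be found in the original family.

**2.5. Priors with a Zero in the Runge Region.**

**Theorem 2.5.1.** Suppose $p_1p_2$ has a zero in $\mathcal R$, and $p_1,p_2$ have no common zero in $\overline{\mathcal R}$. For all large $n$, $\delta_M$ is neither Bayes nor admissible.

We first show that the highest differences of a Bayes profile cannot be exponentially large.

**Lemma 2.5.2.** Let $(a,b)$ range over a compact subset of $(0,\infty)^2$, and let $n\ge2$. If $f$ is a profile of a Bayes estimate with values in $(0,1)$, then

$$|\Delta^kf(0)|\le n^C\binom Nk\max_x|f(x)|,\qquad0\le k\le N.$$

**Proof:** Let $\pi$ be the prior, and let $Q_j$ be the orthonormal polynomials for $Be(a,b)$. Put $g=\sum_{j\le N}(\int Q_j\,d\pi)Q_j$. By (2.5), $\|g\|\le n^C$.

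The signed measure $g\,dBe(a,b)$ has the same moments as $\pi$ up to order $N$. So $f(x)=\lambda E_xg$ for a constant $\lambda$. The Beta-Binomial average of $E_xg$ is $\int g\,dBe(a,b)=1$, and hence $|\lambda|\le\max|f|$.

V. A. Markov's inequality (see Rivlin (1990)) states that

$$\|g^{(k)}\|\le2^k\prod_{j=0}^{k-1}\frac{N^2-j^2}{2j+1}\,\|g\|.$$

Since $N\le s$ and $2^kk!/\prod_{j<k}(2j+1)\le2k+1$, (2.4) gives $|\Delta^kf(0)|\le(2k+1)\binom Nk|\lambda|\,\|g\|$. ∎

**Proof of Theorem 2.5.1:** We evaluate one divided difference in two ways. A polynomial factor is inserted to prevent cancellation between different zeros.

*Step 1: the polynomial factor.* Let $z$ minimize $V$ among the $z_j$, and put $D=-V(z)>0$. Replacing $\theta$ by $1-\theta$ if necessary, assume $\mathrm{Re}\,z\le\frac12$. Choose a polynomial $\rho$ that vanishes at every $z_j\ne z$ and satisfies

$$\rho(z)=1,\qquad\mathrm{Re}\,\rho'(z)>0,\qquad\mathrm{Re}\big(\rho'(z)\sqrt{z(z-1)}\big)\ne0.$$

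For a small $\varepsilon>0$, independent of $n$, put

$$\rho_n(x)=\rho(x/n)^{\lceil\varepsilon n\rceil},\qquad\Lambda=N!\,(f_n\rho_n)[0,\dots,N],\qquad\Phi=\varepsilon\log|\rho|-V.$$

Near $z$ we have

$$\Phi(t)=D+\mathrm{Re}(\kappa(t-z))+O(|t-z|^2),\qquad\kappa=\varepsilon\rho'(z)+\log\frac{z-1}{z}.$$

Here $\mathrm{Re}\,\kappa>0$, because $|z-1|\ge|z|$.

From each $z_j$ draw the horizontal half line in the direction of the poles of $G_j$. The function $V$ increases strictly along it. On an initial segment, $|\rho|<1$ except at $z$ itself. Beyond that segment, $-V\le D-c$. So for all sufficiently small $\varepsilon$:

(i) $\Phi<D$ on these half lines within $\overline\Omega_{2\eta}$, except at $z$;

(ii) $\Phi\le D/2$ on $\partial\Omega_\eta$;

(iii) $\mathrm{Re}(\kappa\sqrt{z(z-1)})\ne0$.

By (iii) and Lemma 2.3.1, we may label the zeros so that $z_1=z$ and $\mathrm{Re}(\kappa y_1)>\mathrm{Re}(\kappa y_j)$ for every other $j$ with $z_j=z$.

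*Step 2: an upper bound if $\delta_M$ is Bayes.* The differences $\beta_j-\alpha_j$ are bounded. For $|x|=O(n)$, Stirling's formula and the reflection formula therefore give

$$\begin{aligned}|G_j(x)|&\le n^C&&\text{at distance at least }\tfrac12\text{ from the poles of }G_j,\\|G_j(x)|&\ge n^{-C}&&\text{at distance at least }\tfrac12\text{ from its zeros.}\end{aligned}\tag{2.12}$$

In particular $|f_n|\le n^C$ at $0,\dots,N$.

Let $M=\max_{|t|\le3}|\rho(t)|$. Cauchy's formula on $|x|=3n$ gives

$$|\rho_n[N-j,\dots,N]|\le3M^{\lceil\varepsilon n\rceil}n^{-j}.$$

This divided difference vanishes for $j>\deg\rho_n=\lceil\varepsilon n\rceil\deg\rho$. Leibniz's rule for divided differences reads

$$\Lambda=N!\sum_j\frac{\Delta^{N-j}f_n(0)}{(N-j)!}\,\rho_n[N-j,\dots,N].$$

If $\delta_M$ is Bayes, Lemma 2.5.2 now yields

$$|\Lambda|\le n^CM^{\lceil\varepsilon n\rceil}\sum_{j\le\deg\rho_n}\binom Nj\le e^{nD/2}\tag{2.13}$$

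for small $\varepsilon$ and large $n$. Fix $\varepsilon$ so that this and (i)–(iii) hold.

*Step 3: reduction to one string of poles.* The number $\Lambda$ is the sum of the residues at $0,\dots,N$ of

$$I(x)=N!\,f_n(x)\rho_n(x)/\omega(x).$$

Put $l_0=\lfloor n^{1/4}\rfloor$ and $\Phi_n=n\Phi(\alpha_1/n)=nD+o(n)$. For $j\ge2$, let $S_j$ be the set of points within distance $2$ of the half line carrying the poles of $G_j$. Let

$$S_1=\{x:\ |\mathrm{Im}(x-\alpha_1)|\le2,\ \mathrm{Re}(x-\alpha_1)\le-l_0-\tfrac12\}.$$

We claim that, within $n\overline\Omega_\eta$,

$$n\Phi(x/n)\le\Phi_n-cl_0\ \text{ on }S_1,\qquad n\Phi(x/n)\le\Phi_n-c\sqrt n\ \text{ on }S_j\ \ (j\ge2).\tag{2.14}$$

To see this, take a small fixed disc about $z$ on which $\partial\Phi/\partial(\mathrm{Re}\,t)\ge c$, and whose closure meets none of the half lines starting at other zeros. When $x/n$ is outside the disc, (i) and compactness give $\Phi(x/n)\le D-c$. When $x/n$ is inside the disc and $x\in S_j$, we have $z_j=z$ and

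$$n\Phi(x/n)\le n\Phi(\alpha_j/n)-c\,\mathrm{Re}(\alpha_j-x)+C.$$

Since $n\Phi(\alpha_j/n)=nD+\sqrt n\,(\mathrm{Re}(\kappa y_j)+o(1))$, (2.14) follows.

On the disc $|x-\alpha_1|\le2l_0$ we have $n\Phi(x/n)\ge\Phi_n-Cl_0$. By (2.14), this disc meets no $S_j$ with $j\ge2$. The poles of $I$ in $n\Omega_\eta\setminus\bigcup_jS_j$ are thus $0,\dots,N$ and the points $\alpha_1-l$, $0\le l\le l_0$. Let $R_l$ be the residue at $\alpha_1-l$.

The boundary of this region has length $O(n)$. On it, $|I(x)|\le n^Ce^{n\Phi(x/n)}$ by (2.6) and (2.12). The residue theorem, (ii) and (2.14) give

$$\Big|\Lambda+\sum_{l=0}^{l_0}R_l\Big|\le n^Ce^{\Phi_n-cl_0}.\tag{2.15}$$

*Step 4: the residues.* The residue of $G_1$ at $\alpha_1$ is $1/\Gamma(\alpha_1-\beta_1)$, which tends to $1/\Gamma(-\frac12)\ne0$. So (2.6) and (2.12) give $|R_0|\ge n^{-C}e^{\Phi_n}$.

Uniformly for $|x-\alpha_1|\le l_0+1$,

$$\frac{\rho_n(x+1)}{\rho_n(x)}\to e^{\varepsilon\rho'(z)},\qquad\frac{\omega(x)}{\omega(x+1)}=\frac{x-N}{x+1}\to\frac{z-1}z.$$

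The corresponding ratios for $e^{U_n(x/n)}$ and for $G_j$, $j\ge2$, tend to $1$; for the latter, note that $|\alpha_j-\alpha_1|\ge c\sqrt n$. Therefore

$$\frac{R_l}{R_{l-1}}=\frac{l+\beta_1-\alpha_1}{l}\,\big(e^{-\kappa}+o(1)\big)$$

uniformly for $1\le l\le l_0$. Since $|e^{-\kappa}|<1$, dominated convergence gives

$$\sum_{l=0}^{l_0}\frac{R_l}{R_0}\to\sum_{l\ge0}\frac{(3/2)_l}{l!}e^{-\kappa l}=(1-e^{-\kappa})^{-3/2}\ne0.$$

By (2.15), $|\Lambda|\ge e^{nD-o(n)}$. This contradicts (2.13) for every large $n$. So $\delta_M$ is not Bayes, and by Lemma 2.1.1 it is inadmissible. ∎

**Remark:** Zeros of even order are included. The midpoint can therefore be inadmissible even when $\sqrt{p_1p_2}$ is a polynomial.

**2.6. Some Particular Families.**

**Example 1.** Fix $a\ge1$, a positive integer $k$ and $0<\varepsilon_0<1$. Let

$$\Gamma=\{(1-\varepsilon)Be(a,a)+\varepsilon Be(a+k,a+k):\ 0\le\varepsilon\le\varepsilon_0\}.$$

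All these priors are symmetric and unimodal. Here $p_1=1$, and the zeros of $p_2$ solve

$$(4z(1-z))^k=-r^k,\qquad r^k=\frac{1-\varepsilon_0}{\varepsilon_0}\cdot\frac{4^kB(a+k,a+k)}{B(a,a)}.$$

For $k=1$ the zeros are real, so $\delta_M$ is Bayes for every $n$. For $k=2$, $4z(1-z)$ is purely imaginary, so $V(z)>0$ by (1.3). Then $\delta_M$ is Bayes for all large $n$.

For $k\ge3$ and small $r$, there is a zero $z\sim re^{i\pi/k}/4$. Since $V(z)=\mathrm{Re}\,z\,\log|z|+O(|z|)$ near $0$, this zero lies in $\mathcal R$. Thus for $\varepsilon_0$ close enough to $1$, $\delta_M$ is inadmissible for all large $n$, although at $\varepsilon_0=1$ it is Bayes for every $n$.

The same failure occurs for any fixed $\varepsilon_0$ once $k$ is large, because a zero then approaches $\frac12$. For instance, contaminate the uniform prior by at most $10\%$ of $Be(20,20)$. Then $r\approx1.031$, and one zero has $|2z-1|\approx0.41<y_*$.

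**Example 2.** Let $\pi_1=Be(5,5)$ and $\pi_2\propto\theta^4(1-\theta)^4\{1+\lambda(2\theta-1)^2\}$, with $0<\lambda\le4$. Both priors are symmetric and log-concave. The zeros of $p_2$ are $(1\pm i/\sqrt\lambda)/2$. Hence $\delta_M$ is Bayes for all large $n$ if $\lambda<y_*^{-2}=3.62\ldots$, and inadmissible for all large $n$ if $\lambda>y_*^{-2}$.

Without analyticity, the behavior typically does not settle down.

**Corollary 2.6.1.** Give the pairs $(\pi_1,\pi_2)$ of positive continuous densities on $[0,1]$ the uniform topology. For a dense $G_\delta$ set of pairs, $\delta_M$ is Bayes for infinitely many $n$ and inadmissible for infinitely many $n$.

**Proof:** Pairs proportional to $(e^{Q_1},e^{Q_2})$, with $Q_1,Q_2$ real polynomials, are dense and satisfy Theorem 2.4.1. Fix such a pair and a large $n$, and hold $a^*,b^*$ fixed. The polynomial representing the profile with $f(0)=1$ depends continuously on $\delta_M$. It therefore stays positive for nearby pairs, and $\delta_M$ stays Bayes at this $n$.

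Now multiply $e^{Q_2}$ by $1-\cos(k(2\theta-1))/\cosh(k/2)$. This factor tends uniformly to $1$ on $[0,1]$ as $k\to\infty$, and it vanishes at $\frac12+\frac i4\in\mathcal R$. So pairs satisfying Theorem 2.5.1 are also dense. By Lemma 2.1.1, inadmissibility at a fixed $n$ is an open condition.

For each $n_0$, each of the two behaviors thus occurs at some $n\ge n_0$ on a dense open set. Baire's theorem completes the proof. ∎

## 3. Risk Behavior

The inadmissibility in Theorem 2.5.1 is exact, but little can be gained from it.

**Theorem 3.1.** For any two priors (1.2) there is $c>0$ such that, for large $n$, $\delta_M$ is within $e^{-cn}$ of a Bayes estimate at every $x$. Every estimate that dominates $\delta_M$ is also within $e^{-cn}$ of $\delta_M$ at every $x$. Its gain in risk is therefore exponentially small, uniformly in $\theta$.

**Proof:** Apply Lemma 2.3.2 with $K=[0,1]$, so that $d=0$. For $\zeta\in\partial\Omega_\eta$, take $A$ and $L$ as in Lemma 2.4.2, with $(a,b)=(a^*,b^*)$. Define

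$$u_0=\frac n{s\theta-A},\qquad u_{j+1}=\frac{\theta(1-\theta)u_j'}{s\theta-A}.$$

On $\Omega_{\eta/2}$ we have $|s\theta-A|\ge cn$. Cauchy's estimate on $j$ nested neighborhoods of $[0,1]$ gives $\|u_j\|\le C(C_0j/n)^j$ for a constant $C_0$.

Put $k=\lfloor n/(eC_0)\rfloor$ and $u=u_0+\dots+u_{k-1}$. On $[0,1]$,

$$u=\frac1{\theta-\zeta}+O(1/n),\qquad Lu=n-(s\theta-A)u_k=n+O(e^{-cn}).$$

By (2.9), $E_xu=(x/n-\zeta)^{-1}+O(e^{-cn})$. Let $\tilde g$ be the real part of $-\frac1{2\pi i}\oint_{\partial\Omega_\eta}F_n(\zeta)u\,d\zeta$. Then $\tilde g\to\sqrt{p_1p_2}$ uniformly, and $E_x\tilde g=f_n(x)(1+O(e^{-cn}))$. By (2.2), the prior $\tilde\pi\propto\theta^{a^*-1}(1-\theta)^{b^*-1}\tilde g$ has $\max_x|\delta_M-\delta_{\tilde\pi}|=O(e^{-cn})$.

If $\delta$ dominates $\delta_M$, comparison of Bayes risks under $\tilde\pi$ gives

$$\sum_xP_{\tilde\pi}(X=x)\,(\delta(x)-\delta_{\tilde\pi}(x))^2\le\max_x|\delta_M(x)-\delta_{\tilde\pi}(x)|^2.$$

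The marginal probabilities are comparable to Beta-Binomial probabilities, hence at least $n^{-C}$. The assertions follow after decreasing $c$. ∎

## 4. Conclusion

For families with two extreme priors, the practical recommendation of Zen and DasGupta holds up well. For all priors (1.2), the midpoint is exponentially close to a Bayes estimate. Whether it is exactly Bayes is not decided by how reasonable the priors look. It depends on their complex zeros, which an arbitrarily small change of the densities on $[0,1]$ can place inside or outside the Runge region.

Our theorems do not decide the case in which the only zeros in $\overline{\mathcal R}$ lie on its boundary, or the case in which the two priors share a zero there. Nor do they give an explicit sample size beyond which the alternative holds. It would also be of interest to find the region that replaces Runge's in the multinomial problem.

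## References

1. Arias-Nicolás, J. P., Ruggeri, F. and Suárez-Llorens, A. (2016). New classes of priors based on stochastic orders and distortion functions, *Bayesian Anal.*, **11**, 1107–1136.

2. Bertoin, J. and Yor, M. (2001). On subordinators, self-similar Markov processes and some factorizations of the exponential variable, *Electron. Comm. Probab.*, **6**, 95–106.

3. Brändén, P., Krasikov, I. and Shapiro, B. (2016). Elements of Pólya–Schur theory in the finite difference setting, *Proc. Amer. Math. Soc.*, **144**; arXiv:1204.2963.

4. Brenti, F. (1989). Unimodal, log-concave and Pólya frequency sequences in combinatorics, *Mem. Amer. Math. Soc.*, **81**, no. 413.

5. Derriennic, M. M. (1981). Sur l'approximation de fonctions intégrables sur [0,1] par des polynômes de Bernstein modifiés, *J. Approx. Theory*, **31**, 325–343.

6. Genest, C. and Zidek, J. V. (1986). Combining probability distributions: a critique and an annotated bibliography, *Statist. Sci.*, **1**, 114–135.

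7. Jafari Jozani, M. and Jafari Tabrizi, N. (2013). Intrinsic posterior regret gamma-minimax estimation for the exponential family of distributions, arXiv:1301.4628.

8. Johnson, B. M. (1971). On the admissible estimators for certain fixed sample binomial problems, *Ann. Math. Statist.*, **42**, 1579–1587.

9. Kozek, A. (1982). Towards a calculus for admissibility, *Ann. Statist.*, **10**, 825–837.

10. Liggett, T. M., Steif, J. E. and Tóth, B. (2007). Statistical mechanical systems on complete graphs, infinite exchangeability, finite extensions and a discrete finite moment problem, *Ann. Probab.*, **35**, 867–914.

11. Ríos Insua, D., Ruggeri, F. and Vidakovic, B. (1995). Some results on posterior regret Γ-minimax estimation, *Statist. Decisions*, **13**, 315–331.

12. Rivlin, T. J. (1990). *Chebyshev Polynomials*, 2nd ed., Wiley, New York.

13. Runge, C. (1901). Über empirische Funktionen und die Interpolation zwischen äquidistanten Ordinaten, *Z. Math. Phys.*, **46**, 224–243.

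14. Skibinsky, M. and Rukhin, A. L. (1989). Admissible estimators of binomial probability and the inverse Bayes rule map, *Ann. Inst. Statist. Math.*, **41**, 699–716.

15. Trefethen, L. N. (2013). *Approximation Theory and Approximation Practice*, SIAM, Philadelphia.

16. Wald, A. (1950). *Statistical Decision Functions*, Wiley, New York.

17. Zen, M.-M. and DasGupta, A. (1993). Estimating a binomial parameter: is robust Bayes real Bayes?, *Statist. Decisions*, **11**, 37–60; Technical Report 90-63C, Department of Statistics, Purdue University.
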